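\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Optimal Corrections to the Normality Interval\\ for Naive Rare-Event Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider confidence intervals for a rare-event probability that is estimated by a sample proportion. Bai and Lam showed that the normality upper bound, which can undercover, lies within an unspecified multiple of $1/n$ of a valid bound, and they proved an analogue for sampling that stops at a target number of hits. In this paper we find the best constants in these two results. For every sample size $n$ and level $1-\alpha$, the smallest constant shift that makes the normality upper bound valid is exactly $1-(\alpha/2)^{1/n}$, so the best multiple of $1/n$ is $\log(2/\alpha)$. For the lower bound, when the sample proportion is at most one half, the best multiple is $1/2$. Under targeted stopping, we determine the best constant for the upper bound at all levels of at least $88.7\%$. With $z$ denoting the normal quantile, it equals $(z^2-1)/3$ if $z^2\leq7$ and is strictly larger otherwise. In particular, at the $95\%$ level, adding the reciprocal of the sample size gives a valid upper bound for every target number of hits.
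\end{abstract}

\noindent\textbf{Keywords:} rare-event estimation; confidence interval; Clopper--Pearson interval; inverse binomial sampling; sharp constant

\section{Introduction}\label{sec:intro}

We study interval estimation of a small probability $p$ from independent Bernoulli trials. This is the situation in naive Monte Carlo, which remains in use when a system is too complex for variance reduction with guarantees. The interval based on the central limit theorem (CLT) is the usual way to report the error, and its coverage can fall well below the nominal level \cite{BCD}. The Exact confidence interval (CI) of Clopper and Pearson \cite{CP} is always valid, but its endpoints are only defined implicitly. Bai and Lam \cite{BL} asked how far the CLT CI is from a valid one, uniformly in $p$. By inverting the Berry--Esseen theorem, they bounded this distance by a constant divided by the sample size, both for a fixed number of trials and for a fixed number of successes.

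Several lines of work bear on the size of this constant. Thulin \cite{Thulin} expands the Exact endpoints around the CLT endpoints, but the expansion is asymptotic and does not control small success counts. The inequalities of Alfers and Dinges \cite{AD} and Zubkov and Serov \cite{ZS} hold for all parameters. They have been extended to other families \cite{Harremoes}, and closed-form confidence bounds are given by Short \cite{Short}. These inequalities yield explicit constants, but they locate the binomial distribution only to within one count, which is the scale of the constant itself. At the $95\%$ level, for instance, inverting the Zubkov--Serov inequality requires constants of at least $4.40$ and $1.44$ in the two settings, whereas the optimal values turn out to be $3.69$ and $0.95$. Recent work on bounded means and more general statistics gives valid intervals that agree with the CLT CI to first order \cite{Ming,LA}. Sharp additive constants are known for medians \cite{Choi,Hamza}, and optimal guarantees are known for intervals of fixed relative width under inverse sampling \cite{MH}. To our knowledge, the best constants in the theorems of \cite{BL} have not been determined.

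Our main findings are as follows. With a fixed number of trials, the Exact upper bound exceeds the CLT upper bound by the most when no success is observed. This holds for every sample size and level. Hence the CLT bound becomes valid once we add the zero-success bound behind the ``rule of three'' \cite{HL}, and no smaller addition works. The lower bound needs only half a count in the rare-event range. With a fixed number of successes, the worst case is of a different kind: at the usual levels it is approached as the number of successes tends to infinity, and beyond a level of about $99.18\%$ it moves to a finite number of successes.

The remainder of the paper proceeds as follows. Section \ref{sec:problem} states the problem, Section \ref{sec:overview} defines the intervals, and Section \ref{sec:summary} collects the results. Sections \ref{sec:standard} and \ref{sec:stopping} develop them in the two settings. Section \ref{sec:numerical} gives numerical values and Section \ref{sec:conclusion} concludes. Proofs not given in the text are in the appendix.

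\section{Problem Setting and Motivation}\label{sec:problem}

Let $\phi$, $\Phi$ and $\bar\Phi$ be the standard normal density, distribution function and tail. Throughout, $0<\alpha<1$, $\beta=\alpha/2$, and $z>0$ is defined by $\bar\Phi(z)=\beta$. We call an upper bound $\hat p_u$ \emph{valid} if $\PP(p>\hat p_u)\leq\beta$ for all $p$, and similarly for a lower bound. Two valid bounds form a $(1-\alpha)$-level CI. Our optimality statements refer to this equal-tailed requirement, which also underlies the constructions in \cite{BL}.

In the \emph{standard} setting, we observe $s$ successes in $n$ trials. Assuming $p<1/2$ and $n$ large enough, Bai and Lam construct a valid upper bound with
\begin{equation}\label{eq:BL1}
|\hat p_u^{BE}-\hat p_u^{CLT}|\leq C_0/n .
\end{equation}
The accompanying lower bound is zero. Under \emph{targeted stopping}, we sample until the $n_0$th success, which occurs at trial $N$. Assuming $p<1/2$ and $n_0$ large enough, they construct a valid CI with
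\begin{equation}\label{eq:BL2}
\hat p_{u,n_0}^{BE}-\hat p_{u,n_0}^{CLT}\leq C_0'/N,\qquad
\hat p_{l,n_0}^{CLT}-\hat p_{l,n_0}^{BE}\leq C_0'/N .
\end{equation}

The constants matter because the CLT half-width is about $z\sqrt s/n$, and $s$ is small in rare-event problems. For $\alpha=0.05$ and the Berry--Esseen constant $C=0.4748$, evaluating \eqref{eq:BL1} at $s=0$ shows that $C_0>4C^2/\alpha^2>360$, while \eqref{eq:BL2} requires $n_0>32(16C)^2/\alpha^2>7\times10^5$. We therefore look for the smallest constants, with no restriction on $p$, $n$ or $n_0$.

\section{Overview of Confidence Intervals}\label{sec:overview}

\subsection{Confidence Intervals under Standard Setting}

Write $\hat p=s/n$, $\sigma=\sqrt{s(n-s)/n}$ and $\delta_n=1-\beta^{1/n}$. Note that $n\delta_n$ increases to $\log(2/\alpha)$ as $n\to\infty$.

\begin{definition}[CLT and Exact CIs under Standard Setting]
The CLT bounds are $\hat p_u^{CLT}=(s+z\sigma)/n$ and $\hat p_l^{CLT}=(s-z\sigma)/n$. The bound $\hat p_u^{Exact}$ is the $(1-\beta)$-quantile of $Beta(s+1,n-s)$, or $1$ if $s=n$. The bound $\hat p_l^{Exact}$ is the $\beta$-quantile of $Beta(s,n-s+1)$, or $0$ if $s=0$.
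\end{definition}

The Exact bounds are valid. For both intervals, the lower bound at $s$ is one minus the upper bound at $n-s$.

\begin{definition}[Corrected CI under Standard Setting]\label{def:standard}
The Corrected CI has endpoints
\[
\hat p_u^{Cor}=\hat p_u^{CLT}+\delta_n,\qquad
\hat p_l^{Cor}=\begin{cases}\hat p_l^{CLT}-1/(2n),&\hat p\leq1/2,\\ \hat p_l^{CLT}-\delta_n,&\hat p>1/2.\end{cases}
\]
\end{definition}

\subsection{Confidence Intervals under Targeted Stopping}

\begin{definition}[CLT and Exact CIs under Targeted Stopping]
The bounds $\hat p_{u,n_0}^{CLT}$, $\hat p_{l,n_0}^{CLT}$ and $\hat p_{l,n_0}^{Exact}$ are the standard ones with $(s,n)=(n_0,N)$. The bound $\hat p_{u,n_0}^{Exact}$ is the $(1-\beta)$-quantile of $Beta(n_0,N-n_0)$, or $1$ if $N=n_0$.
\end{definition}

These Exact bounds invert the negative binomial tails, as in \cite{BL}, and are valid. Let $\Gamma_k$ be a gamma variable with shape $k$ and scale $1$, let $\gamma_k$ be its $(1-\beta)$-quantile, and set
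\begin{equation}\label{eq:K}
K(\alpha)=\sup_{k=1,2,\ldots}\big(\gamma_k-k-z\sqrt k\big).
\end{equation}
The Cornish--Fisher expansion of the gamma quantile (see \cite{NO}) states that, for fixed $z$ and $k\to\infty$,
\begin{equation}\label{eq:CF}
\gamma_k=k+z\sqrt k+\frac{z^2-1}{3}+\frac{z^3-7z}{36\sqrt k}+O(1/k).
\end{equation}
Thus $(z^2-1)/3\leq K(\alpha)<\infty$.

\begin{definition}[Corrected CI under Targeted Stopping]\label{def:stopping}
For $z^2\geq5/2$, the Corrected CI has upper endpoint $\hat p_{u,n_0}^{CLT}+K(\alpha)/N$. Its lower endpoint is that of Definition \ref{def:standard} with $(s,n)=(n_0,N)$.
\end{definition}

\section{Summary of Main Results}\label{sec:summary}

In each setting the Corrected CI contains the Exact CI and is therefore valid. Table \ref{tab:summary} lists the smallest $c$ such that moving a CLT bound outward by $c/n$, or $c/N$, always reaches the Exact bound.

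\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Bound & Bai and Lam \cite{BL} & Best constant & Range\\
\hline
Standard, upper & unspecified, large $n$ & $\log(2/\alpha)$ & all $\alpha$\\
Standard, lower, $\hat p\leq1/2$ & no $O(1/n)$ result & $1/2$ & all $\alpha$\\
Stopping, upper & unspecified, large $n_0$ & $(z^2-1)/3$ & $5/2\leq z^2\leq7$\\
 & & $K(\alpha)>(z^2-1)/3$ & $z^2>7$\\
Stopping, lower, $\hat p\leq1/2$ & unspecified, large $n_0$ & $1/2$ & all $\alpha$\\
\hline
\end{tabular}
\caption{Best constants, uniformly over sample sizes and success counts.}
\label{tab:summary}
\end{table}

\begin{itemize}
\item In the standard setting, the upper correction $\delta_n$ is optimal for each individual $n$ (Theorem \ref{thm:upper}).
\item The lower bound needs the correction $1/(2n)$ when $\hat p\leq1/2$, whatever the level (Theorem \ref{thm:lower}). Without the condition on $\hat p$, the best constant is $\log(2/\alpha)$ in both settings.
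\item The range $5/2\leq z^2\leq7$ is approximately $0.0082\leq\alpha\leq0.113$, so it includes the $90\%$, $95\%$ and $99\%$ levels. The threshold $7$ is exact (Theorems \ref{thm:stopping} and \ref{thm:K}). The threshold $5/2$ comes from our proof.
\end{itemize}

\section{Developments under Standard Setting}\label{sec:standard}

We first derive a criterion for a curve to lie above the beta quantiles (Section \ref{sec:criterion}), and then apply it to the two endpoints (Section \ref{sec:widths}).

\subsection{Derivation of a Comparison Criterion}\label{sec:criterion}

Fix $1\leq s\leq n-1$. Let $B\sim Beta(s+1,n-s)$ have density $f$ and tail $G(x)=\PP(B>x)$, so that $G(x)=\PP(Binomial(n,x)\leq s)$ for $0<x<1$. As in \cite{AD,ZS}, we treat all levels together and differentiate the difference between a beta tail and a normal tail. The comparison starts at the median.

\begin{lemma}[Median Bounds]\label{lem:median}
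(i) $G(s/n+1-2^{-1/n})\leq1/2$. (ii) If $s\geq n/2$, then $G((s+1/2)/n)\leq1/2$.
\end{lemma}

Part (i) is a finite-$n$ form of Hamza's bound \cite{Hamza}, in which $(\log2)/n$ takes the place of $1-2^{-1/n}$. To move away from the median, we use two lower bounds on the density.

\begin{lemma}[Density Bounds]\label{lem:density}
Let $0<x<1$, $v=nx(1-x)$ and $G(x)=\bar\Phi(\xi)$. If $nx\geq s+1/2$, then
\[
\frac{f(x)}n\geq\frac{nx-s}{v}\,G(x)\qquad\text{and}\qquad
\frac{f(x)}n\geq\frac{(\sigma^2\wedge v)^{1/6}}{v^{2/3}}\,\phi(\xi).
\]
\end{lemma}

Now let $d:[0,\infty)\to[1/2,\infty)$ be continuously differentiable and unbounded, with $d'>0$. Put $x(t)=(s+d(t))/n$, and call $d$ \emph{admissible} if also $G(x(0))\leq1/2$. For such $d$, the continuous function $G(x(t))-\bar\Phi(t)$ is nonpositive at $0$ and is negative once $x(t)\geq1$. If it is positive somewhere, it has a positive maximum at some $t>0$ with $x=x(t)<1$. There,
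\[
f(x)d'(t)/n=\phi(t),\qquad \bar\Phi(t)<G(x)\leq1/2 .
\]
In particular $0\leq\xi<t$, so $\phi(\xi)>\phi(t)$. With $m=\phi(t)/\bar\Phi(t)$ and $v=nx(1-x)$, Lemma \ref{lem:density} then gives
\begin{equation}\label{eq:touch}
d\,d'<mv\qquad\text{and}\qquad (d')^6(\sigma^2\wedge v)<v^4 .
\end{equation}
We have shown the following.

\begin{lemma}[Comparison Criterion]\label{lem:criterion}
Suppose that $d$ is admissible and that no $t>0$ with $x(t)<1$ satisfies both inequalities in \eqref{eq:touch}. Then $n\hat p_u^{Exact}\leq s+d(z)$ for every $\alpha$.
\end{lemma}

\subsection{Analyses of Half-Widths}\label{sec:widths}

We apply the criterion to the sum of the CLT half-width and the zero-success bound.

\begin{theorem}[Optimal Upper Correction under Standard Setting]\label{thm:upper}
Let $n\geq1$ and $0<\alpha<1$.
\begin{enumerate}
\item[(i)] We have
\[
\max_{0\leq s\leq n}\big(\hat p_u^{Exact}-\hat p_u^{CLT}\big)
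=\max_{0\leq s\leq n}\big(\hat p_l^{CLT}-\hat p_l^{Exact}\big)=1-(\alpha/2)^{1/n}.
\]
\item[(ii)] Every valid upper bound $T=T(s)$ satisfies $\max_s(T-\hat p_u^{CLT})\geq\delta_n$. Hence $\hat p_u^{CLT}+\delta$ is valid if and only if $\delta\geq\delta_n$.
\item[(iii)] For every $s$, $\hat p_u^{Exact}-\hat p_u^{CLT}\geq-z^2/(2n)$. Consequently,
\[
\sup_{n,s}\,n\,\big|\hat p_u^{Exact}-\hat p_u^{CLT}\big|=\log(2/\alpha).
\]
\end{enumerate}
\end{theorem}

Thus $\log(2/\alpha)$ is the smallest constant with which any valid bound can satisfy \eqref{eq:BL1}, and the Exact bound achieves it. The proof of (ii) uses only $p<\delta_n$, so assuming that $p<1/2$ and $n$ is large does not reduce this constant.

For the lower bound, the maximum in (i) occurs at $s=n$, which is irrelevant for rare events. On the other half of the sample space we have a smaller constant.

\begin{theorem}[Optimal Lower Correction for Rare Events]\label{thm:lower}
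For every $0<\alpha<1$,
\[
\sup_{n\geq1,\ 0\leq s\leq n/2}n\big(\hat p_l^{CLT}-\hat p_l^{Exact}\big)=\frac12 .
\]
\end{theorem}

Theorems \ref{thm:upper} and \ref{thm:lower} show that the CI in Definition \ref{def:standard} is valid.

\section{Developments under Targeted Stopping}\label{sec:stopping}

The lower bounds are the same as in the standard setting, so Theorems \ref{thm:upper}(i) and \ref{thm:lower} apply to them directly. Also, $Beta(n_0,N-n_0)$ is stochastically smaller than $Beta(n_0+1,N-n_0)$. Hence the Exact CI satisfies \eqref{eq:BL2} with $C_0'=\log(2/\alpha)$ for all $n_0$ and $\alpha$. This constant can be reduced for the upper bound. We compare that bound with a gamma quantile (Section \ref{sec:gamma}) and then identify the best constant (Section \ref{sec:widthsN}).

\subsection{Derivation of a Gamma Comparison}\label{sec:gamma}

The first step shows that the rare-event limit $N\to\infty$ is the worst case. Comparisons of this kind go back to Anderson and Samuels \cite{AS}; see also \cite{MH}. Here the threshold moves with the estimated standard deviation.

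\begin{lemma}[Monotonicity in the Number of Failures]\label{lem:monotone}
Let $a\geq1$ be an integer, $z^2\geq5/2$ and $c\geq1/2$. For real $b\geq a$, let $B\sim Beta(a,b)$. Then
\[
P(b)=\PP\Big((a+b)B>a+z\sqrt{ab/(a+b)}+c\Big)
\]
is nondecreasing in $b$. In particular, $P(b)\leq\PP(\Gamma_a>a+z\sqrt a+c)$.
\end{lemma}

The second step turns the first three terms of \eqref{eq:CF} into an inequality for every shape.

\begin{lemma}[Cornish--Fisher Upper Bound]\label{lem:gamma}
For all $a\geq1$ and $1\leq z\leq\sqrt7$,
\[
\PP\Big(\Gamma_a>a+z\sqrt a+\frac{z^2-1}3\Big)\leq\bar\Phi(z).
\]
\end{lemma}

\subsection{Analyses of Half-Widths}\label{sec:widthsN}

\begin{theorem}[Optimal Upper Correction under Targeted Stopping]\label{thm:stopping}
Suppose that $z^2\geq5/2$. Then
\[
\sup_{1\leq n_0\leq N}N\big(\hat p_{u,n_0}^{Exact}-\hat p_{u,n_0}^{CLT}\big)=K(\alpha).
\]
The bound $\hat p_{u,n_0}^{CLT}+c/N$ is valid for all $n_0$ if and only if $c\geq K(\alpha)$. This remains true if validity is required only for $p$ in an interval $(0,p_0)$.
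\end{theorem}

In particular, the CI in Definition \ref{def:stopping} is valid. The next theorem evaluates its constant.

\begin{theorem}[Value of the Optimal Constant]\label{thm:K}
If $1\leq z^2\leq7$, then $K(\alpha)=(z^2-1)/3$. If $z^2>7$, then $K(\alpha)>(z^2-1)/3$, and the supremum in \eqref{eq:K} is attained at a finite $k$.
\end{theorem}

\section{Numerical Illustration}\label{sec:numerical}

For $\alpha=0.1$, $0.05$ and $0.01$, the best upper constants are $3.00$, $3.69$ and $5.30$ in the standard setting, and $0.57$, $0.95$ and $1.88$ under targeted stopping. Table \ref{tab:numerical} shows how the worst cases are approached. Its entries come from standard chi-square quantiles and are not used in the proofs.

\begin{table}[ht]
\centering
\begin{tabular}{lcccccccc}
Successes & 0 & 1 & 2 & 5 & 10 & 30 & 100 & $\infty$\\
\hline
Standard & 3.69 & 2.61 & 2.45 & 2.29 & 2.19 & 2.09 & 2.03 & 1.95\\
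Targeted stopping & -- & 0.73 & 0.80 & 0.86 & 0.89 & 0.91 & 0.93 & 0.95
\end{tabular}
\caption{Exact minus CLT upper bound, multiplied by the sample size, as the sample size tends to infinity with the number of successes fixed ($\alpha=0.05$).}
\label{tab:numerical}
\end{table}

\section{Conclusion}\label{sec:conclusion}

We have determined how far the CLT bounds must be moved to reach the Exact bounds. In the standard setting the answer holds at every level: $1-(\alpha/2)^{1/n}$ for the upper bound, and $1/(2n)$ for the lower bound when $\hat p\leq1/2$. Under targeted stopping, the upper correction is $(z^2-1)/(3N)$ at the usual levels, and this formula ceases to be valid exactly when $z^2>7$. We have not determined the best upper constant under targeted stopping for $z^2<5/2$. There our arguments show only that it lies between $K(\alpha)$ and $\log(2/\alpha)$.

The Exact CI is contained in the Corrected CI and remains preferable when only numerical endpoints are needed. The Corrected CI is suitable when one wants a guarantee together with a closed formula, for example in planning the size of an experiment.

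\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:median}]
(i) We use Choi's theorem \cite{Choi} that the median of $\Gamma_{s+1}$ is at most $s+\log2$ for integers $s\geq0$. Let $E_0,\ldots,E_s$ be independent unit exponentials and $w_i=1/(n-i)$. By R\'enyi's representation of exponential order statistics, $-\log(1-B)$ has the law of $\sum_iw_iE_i$. We compare this sum with one having equal weights, by differentiating in the weights as in \cite{BDHP}.

Put $y=-(1-\log2)/n$ and $R_\tau=\sum_i(w_i\wedge\tau)(E_i-1)$ for $\tau\geq1/n$. The density $g$ of $R_\tau$ is bounded, continuous and log-concave, and $g(y)>0$. Define
\[
r(u)=g(y-u)-g(y),\qquad \eta(w)=\int_0^\infty r(wu)e^{-u}\,du .
\]
A size-biased unit exponential is a sum of two independent ones, so $g(y)\EE[E_i-1\mid R_\tau=y]=\eta(w_i\wedge\tau)$. Hence, for $\tau\notin\{w_0,\ldots,w_s\}$,
\[
yg(y)=\sum_i(w_i\wedge\tau)\,\eta(w_i\wedge\tau),\qquad
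\frac{d}{d\tau}\PP(R_\tau>y)=\#\{i:w_i>\tau\}\,\eta(\tau).
\]
As $y<0$, the first identity shows that $\eta(w)<0$ for some $w\leq\tau$. By unimodality, there is $u_*\geq0$ with $(u_*-u)r(u)\geq0$ for all $u\geq0$. Therefore
\[
we^{u_*/w}\eta(w)=\int_0^\infty r(u)e^{(u_*-u)/w}\,du
\]
is nonincreasing in $w>0$, and $\eta(\tau)<0$. It follows that $\PP(R_\tau>y)\leq\PP(R_{1/n}>y)\leq1/2$, where the last step is Choi's theorem. Taking $\tau=w_s$, we see that the median of $-\log(1-B)$ is at most
\[
y_0=\frac{\log2}n+\sum_{i=1}^s\frac1{n-i}.
\]
Let $\nu=n2^{-1/n}$, so that $n-1<\nu\leq n-1/2$. Since $\log(1+1/u)\geq1/(u+1/2)$ for $u>0$,
\[
-\log\Big(2^{-1/n}-\frac sn\Big)=\frac{\log2}n+\sum_{i=1}^s\log\frac{\nu-i+1}{\nu-i}\geq y_0 .
\]
This proves (i).

(ii) Substitute $x=(1-\cos\theta)/2$ with $0<\theta<\pi$, and let $\theta_0\geq\pi/2$ correspond to $(s+1/2)/n$. The density $e^{-\Psi}$ in the variable $\theta$ is proportional to $x^{s+1/2}(1-x)^{n-s-1/2}$, so $\Psi'(\theta)=n(\cos\theta_0-\cos\theta)/\sin\theta$. For $0<u<\pi-\theta_0$,
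\[
\Psi'(\theta_0+u)+\Psi'(\theta_0-u)=\frac{n\sin(2\theta_0)(\cos u-1)}{\sin(\theta_0+u)\sin(\theta_0-u)}\geq0 .
\]
Thus $\Psi(\theta_0+u)\geq\Psi(\theta_0-u)$, and at most half of the mass lies above $\theta_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:density}]
Differentiating the binomial sum gives
\[
f(x)=\sum_{j=0}^s\frac{nx-j}{x(1-x)}\binom njx^j(1-x)^{n-j}\geq\frac{nx-s}{x(1-x)}G(x),
\]
which is the first bound.

For the second, we use the one-dimensional case of the Bakry--Ledoux inequality \cite{BakryLedoux}: if $Y$ has density $e^{-\Psi}$ on an interval, $\Psi''\geq\kappa>0$ and $\PP(Y>y)=\bar\Phi(\xi)$, then $e^{-\Psi(y)}\geq\sqrt\kappa\,\phi(\xi)$. To see this, scale so that $\kappa=1$ and put $\zeta=\Psi'(y)$. The function $M(\zeta)=\int_0^\infty e^{-\zeta u-u^2/2}du=\bar\Phi(\zeta)/\phi(\zeta)$ is decreasing, and
\[
\bar\Phi(\xi)\leq e^{-\Psi(y)}M(\zeta),\qquad \bar\Phi(-\xi)\leq e^{-\Psi(y)}M(-\zeta).
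\]
Use the first inequality if $\zeta\geq\xi$ and the second otherwise.

We apply this in Anscombe's coordinate \cite{Anscombe}, given by $dy=(x(1-x))^{-2/3}dx$. The density of $y(B)$ is proportional to $x^{s+2/3}(1-x)^{n-s-1/3}$; the same shifted exponents appear in \cite{PP}. With $n'=n+1/3$ and $\mu=(s+2/3)/n'$, differentiation with respect to $y$ gives $\Psi'=n'(x-\mu)(x(1-x))^{-1/3}$ and
\[
\Psi''=n'\,\frac{x(1-x)+x(1-\mu)+\mu(1-x)}{3(x(1-x))^{2/3}}\geq n(\mu(1-\mu))^{1/3},
\]
by the inequality of arithmetic and geometric means. Therefore
\[
f(x)/n\geq(n\mu(1-\mu))^{1/6}v^{-2/3}\phi(\xi).
\]
Finally, $n\mu=s+(2-\mu)/3$. If $\mu\leq1/2$, then $s/n<\mu$ gives $n\mu(1-\mu)\geq\sigma^2$. If $\mu>1/2$, then $n\mu<s+1/2\leq nx$ gives $n\mu(1-\mu)\geq v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
(i) By symmetry it suffices to treat the upper bound. The difference is $\delta_n$ at $s=0$ and is zero at $s=n$. For $1\leq s\leq n-1$, take
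\[
d(t)=t\sigma+n(1-\rho),\qquad \rho=\bar\Phi(t)^{1/n},\qquad\text{so that}\quad d'=\sigma+\rho m>\sigma .
\]
We have $d(0)=n(1-2^{-1/n})\geq1/2$, and $d$ is admissible by Lemma \ref{lem:median}(i). Since $d/n\geq1-\rho$,
\[
v=\sigma^2+d\Big(1-\frac{2s}n-\frac dn\Big)\leq\sigma^2+\rho d .
\]
Suppose that the first inequality in \eqref{eq:touch} holds. Then $d(\sigma+\rho m)<m(\sigma^2+\rho d)$, that is, $d<m\sigma$. Hence $v<\sigma d'<(d')^2$, and so
\[
v^4<\sigma^4(d')^4<\sigma^2(d')^6\qquad\text{and}\qquad v^4<v\,(d')^6 .
\]
Thus the second inequality in \eqref{eq:touch} fails, and Lemma \ref{lem:criterion} gives the claim.

(ii) If $T(0)<\delta_n$, choose $p>0$ with $T(0)<p<\delta_n$. The bound then misses $p$ with probability at least $(1-p)^n>\beta$. Since $\hat p_u^{CLT}=0$ at $s=0$, this proves necessity. Sufficiency follows from (i).

(iii) The cases $s=0,n$ are clear. Otherwise put $x=\hat p_u^{Exact}$, $d=nx-s$ and
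\[
J=s\log\frac{s}{nx}+(n-s)\log\frac{n-s}{n(1-x)}=\int_0^d\frac{nu\,du}{(s+u)(n-s-u)} .
\]
The Zubkov--Serov inequality \cite{ZS} states that $\PP(Binomial(n,x)\leq s)\geq\bar\Phi(\operatorname{sgn}(d)\sqrt{2J})$. Thus $d>0$ and $2J\geq z^2$. If $d<z\sigma-z^2/2$, then $\sigma^2-d>(\sigma-z/2)^2>d^2/z^2$. As $(s+u)(n-s-u)/n\geq\sigma^2-d$ on $[0,d]$, we would get $2J\leq d^2/(\sigma^2-d)<z^2$, a contradiction. The last assertion follows from (i) and $z^2/2<\log(1/\beta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By symmetry, the upper estimate is equivalent to
\begin{equation}\label{eq:half}
n\hat p_u^{Exact}\leq s+z\sigma+1/2\qquad\text{for } s\geq n/2 .
\end{equation}
This is clear for $s=n$. Otherwise $d(t)=t\sigma+1/2$ is admissible by Lemma \ref{lem:median}(ii). Since $x(t)\geq s/n\geq1/2$, we have $v\leq\sigma^2$. The second inequality in \eqref{eq:touch} then reads $\sigma^6<v^3$, which is false. Lemma \ref{lem:criterion} gives \eqref{eq:half}.

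For sharpness, \cite[Theorem 1]{Thulin} gives, for fixed $\hat p\in(0,1)$,
\[
n\big(\hat p_l^{CLT}-\hat p_l^{Exact}\big)=\frac{1+\hat p-(1-2\hat p)z^2}{3}+O(n^{-1/2}).
\]
Take $\hat p=1/2$ and let $n\to\infty$ through even values.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:monotone}]
Write $N=a+b$, $\sigma^2=ab/N$ and $d=z\sigma+c$. Then $a/2\leq\sigma^2<a$ and $d>1.6$. In this proof $f$ denotes the density of $U=NB-a$, which is proportional to $(a+u)^{a-1}(b-u)^{b-1}$ on $(-a,b)$. The function $P(b)=\PP(U>d)$ is continuous and vanishes where $d\geq b$. It therefore suffices to show that $P'(b)\geq0$ where $d<b$.

The score of $Beta(a,b)$ with respect to $b$ is $\log(1-B)-\EE\log(1-B)$. We have $1-B=(b-U)/N$, and the trapezoidal rule gives
\[
-\EE\log(1-B)=\sum_{i=0}^{a-1}\frac1{b+i}\geq\log\frac Nb+\frac a{2bN}.
\]
So the score is at least $-q(U)$, where $q(u)=-\log(1-u/b)-a/(2bN)$. Differentiating $P(b)=\PP(B>(a+d)/N)$ and using $\partial d/\partial b=a(d-c)/(2bN)$, we obtain
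\begin{equation}\label{eq:Pprime}
P'(b)\geq f(d)\Big(\frac{a+d}N-\frac{a(d-c)}{2bN}\Big)-\int_d^bq(u)f(u)\,du .
\end{equation}

For $d\leq u<b$, let $x=(a+u)/N$ and $H(u)=x\big(1-(u-5/4)/(2b)\big)$. From $-(xf)'/f=(u-x)/(b-u)$ we get
\[
-(b-u)\frac{(Hf)'}{f}=u-\frac{u^2}{2b}-\frac x2+\frac{5(u-x)}{8b}.
\]
The power series of the logarithm gives
\[
(b-u)q(u)\leq u-\frac{u^2}{2b}-\frac{u^3}{6b^2}-\frac{a(b-u)}{2bN}.
\]
Subtracting, and using $x/2-a(b-u)/(2bN)=u/(2b)$, we find
\begin{equation}\label{eq:super}
(b-u)\Big(-\frac{(Hf)'}f-q\Big)\geq\frac{au}{2bN}\Big[\frac N{4a}+\frac{u^2}{3\sigma^2}-\frac54\Big(\frac1u+\frac1a\Big)\Big].
\end{equation}
If $a\geq2$, then $\sigma\geq1$ and $u>2$, so the bracket is at least $1/2+5/6-5/4>0$. If $a=1$, then $u>1.6$, $N>2.6$ and $u/\sigma\geq z+1/2>2.08$, so the bracket exceeds $0.65+1.44-2.04>0$. Since $b>d>1$, we have $f(b)=0$, and \eqref{eq:super} yields $\int_d^bqf\leq H(d)f(d)$. Substitution in \eqref{eq:Pprime} gives
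\[
P'(b)\geq\frac{f(d)}{2bN}\Big(d^2+ac-\frac54(a+d)\Big)\geq\frac{f(d)}{2bN}\Big[d\Big(d-\frac54\Big)-\frac{3a}4\Big].
\]
Put $w=\sigma\sqrt{5/2}$, so that $d\geq w+1/2$. If $a\geq2$, then $w^2\geq5a/4\geq5/2$, and the last bracket is at least $2w^2/5-w/4-3/8>0$. If $a=1$, then $b>1.6$ gives $\sigma^2>8/13$ and $d>1.74$, so it is again positive. This proves monotonicity. The final assertion holds because $NB$ converges in law to $\Gamma_a$ as $b\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gamma}]
Let $f$ be the density of $\Gamma_a$. For $t\geq1$, define
\[
g(t)=a+t\sqrt a+\frac{t^2-1}3,\qquad h(t)=\log\frac{f(g(t))g'(t)}{\phi(t)} .
\]
We must show that $\int_z^\infty\phi\,(e^h-1)\,dt\leq0$. Put $S=3\sqrt a\geq3$ and $V(t)=9g(t)=S^2+3tS+3t^2-3$. Then
\begin{equation}\label{eq:hprime}
h'(t)=t+\frac2{S+2t}-\frac{(S+2t)(tS+t^2+2)}{V(t)}
=\frac1{V(t)}\Big(t^3-5t+\frac{2(t^2-3)}{S+2t}\Big).
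\end{equation}

\emph{The value at $1$.} Let $\epsilon=a^{-1/2}=3/S$. Stirling's formula gives $\Gamma(a)=\sqrt{2\pi}\,a^{a-1/2}e^{-a+r}$ with $r\geq\epsilon^2/12-\epsilon^6/360$. Hence
\[
h(1)+r=\frac12-\frac{\epsilon-\log(1+\epsilon)}{\epsilon^2}-\log\frac{1+\epsilon}{1+2\epsilon/3}
=\frac\epsilon3\Big(\EE\frac1{1+\epsilon T_1}-\EE\frac1{1+\epsilon T_2}\Big),
\]
where $T_1$ has density $3u^2$ on $[0,1]$ and $T_2$ is uniform on $[2/3,1]$. Since $u^3\geq3u-2$ on $[0,1]$, we may couple them so that $T_1\leq T_2$. As $\EE(T_2-T_1)=1/12$, the right side is at most $\epsilon^2/36$. Using $\epsilon^6\leq\epsilon^3$, we get $h(1)\leq-1/(2S^2)+3/(40S^3)$. With $V_*=V(\sqrt3)=S^2+3\sqrt3S+6\geq S^2+5S$, it follows that
\begin{equation}\label{eq:h1}
V_*h(1)\leq-\Big(1+\frac5S\Big)\Big(\frac12-\frac3{40S}\Big)\leq-\frac12-\frac2S .
\end{equation}

\emph{The interval $[1,\sqrt7]$.} The function $V$ is increasing. On $[1,\sqrt3]$, the polynomial $t^3-5t$ is negative and has integral $-3$. On $[\sqrt3,\sqrt7]$ it has integral zero, and $(t^3-5t)/V(t)\leq(t^3-5t)/V(\sqrt5)$. Thus $\int_1^{\sqrt7}(t^3-5t)/V\,dt\leq-3/V_*$. Similarly, since $t^2-3$ changes sign at $\sqrt3$,
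\[
\int_1^{\sqrt7}\frac{2(t^2-3)}{(S+2t)V}\,dt\leq\frac{\int_1^{\sqrt7}2(t^2-3)\,dt}{(S+2\sqrt3)V_*}
=\frac{16-4\sqrt7}{3(S+2\sqrt3)V_*}<\frac2{SV_*}.
\]
Together with \eqref{eq:hprime} and \eqref{eq:h1}, these estimates give
\begin{equation}\label{eq:h7}
h(\sqrt7)\leq-\frac7{2V_*}\leq-\frac7{2D_0},\qquad\text{where } D_0=S^2+6S+6 .
\end{equation}
By \eqref{eq:hprime}, $h'$ has the sign of $(t-5/t)S+2(t^2-4-3/t^2)$, which is increasing in $t$. So the maximum of $h$ on $[1,\sqrt7]$ is at an endpoint, and $h<0$ on this interval.

\emph{The tail $t\geq\sqrt7$.} Here $2(t^2-3)\leq4(t^2-5)$, so $Vh'\leq(t^3-5t)(1+\omega)$ with $\omega=4/(t(S+2t))$. Since $V\leq(S+2t)(S+3t/2)$,
\[
\frac V{1+\omega}\geq V-V\omega\geq S^2+\Big(3t-\frac4t\Big)S+3(t^2-3)\geq D(t):=D_0+\frac32(t^2-3).
\]
Therefore $h'\leq(t^3-5t)/D$. Let $\Lambda(t)=(t^3-7t)/(4D_0)\geq0$, and note that
\[
t\Lambda-\Lambda'=\frac{t^4-10t^2+7}{4D_0}=-\frac7{2D_0}+\int_{\sqrt7}^t\frac{u^3-5u}{D_0}\,du .
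\]
Using \eqref{eq:h7} and the monotonicity of $D$, we obtain
\begin{align*}
t\Lambda-\Lambda'-h&\geq\int_{\sqrt7}^t(u^3-5u)\Big(\frac1{D_0}-\frac1{D(u)}\Big)du
\geq\frac1{D_0D(t)}\int_{\sqrt7}^t\frac32(u^2-3)(u^3-5u)\,du\\
&\geq\frac{(t^3-5t)(t^3-7t)}{4D_0D(t)}\geq\Lambda h' .
\end{align*}
The third inequality holds because $(u^3-5u)(u^3-7u)/4$ vanishes at $\sqrt7$ and has derivative $\frac32(u^2-3)(u^3-5u)-5u$. Since $e^h-1\leq he^h$, it follows that
\[
\phi\,(e^h-1)\leq\phi e^h(t\Lambda-\Lambda'-\Lambda h')=-(\Lambda\phi e^h)' .
\]
The function $\Lambda\phi e^h=\Lambda f(g)g'$ vanishes at $\sqrt7$ and at infinity. Hence $\int_{\sqrt7}^\infty\phi\,(e^h-1)\,dt\leq0$. As $h<0$ on $[z,\sqrt7]$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stopping}]
By \eqref{eq:CF}, $K(\alpha)\geq(z^2-1)/3\geq1/2$. If $N<2n_0$, the Exact upper bound is at most its standard counterpart with $(s,n)=(n_0,N)$, so \eqref{eq:half} bounds the scaled difference by $1/2$. If $N\geq2n_0$, apply Lemma \ref{lem:monotone} with $a=n_0$, $b=N-n_0$ and $c=K(\alpha)$. It gives
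\[
\PP\big(B>\hat p_{u,n_0}^{CLT}+K(\alpha)/N\big)\leq\PP\big(\Gamma_{n_0}>n_0+z\sqrt{n_0}+K(\alpha)\big)\leq\beta ,
\]
so the scaled difference is at most $K(\alpha)$. For fixed $n_0$ and $N\to\infty$, it converges to $\gamma_{n_0}-n_0-z\sqrt{n_0}$. This proves the identity, and also validity for $c\geq K(\alpha)$.

If $c<K(\alpha)$, choose $n_0$ with $n_0+z\sqrt{n_0}+c<\gamma_{n_0}$. As $p\to0$, $Np$ converges in law to $\Gamma_{n_0}$ and $n_0/N\to0$ in probability. Therefore
\[
\PP\big(p>\hat p_{u,n_0}^{CLT}+c/N\big)\longrightarrow\PP\big(\Gamma_{n_0}>n_0+z\sqrt{n_0}+c\big)>\beta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:K}]
By \eqref{eq:CF}, the sequence in \eqref{eq:K} converges to $(z^2-1)/3$. If $1\leq z^2\leq7$, Lemma \ref{lem:gamma} shows that no term exceeds this limit. If $z^2>7$, then \eqref{eq:CF} shows that all terms with large $k$ exceed it. The supremum is then larger than the limit, and so it is attained.
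\end{proof}

\end{document}
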